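# A Short Proof of the Double Projection Theorem for Semi-Supervised Data Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Yang, Wei and Liu improve a complete-case regression estimator by two projections. One uses labeled data with missing covariates and the other uses unlabeled data. Their main theorem gives the linear expansion and normal limit of the resulting estimator, with no convergence rate required of the imputation model. We derive it from one inequality for weighted sums, proved by integrating a gradient along a random path. The proof uses no entropy bound, chaining, Donsker theorem or general Z-estimation theorem. It treats smooth parametric imputation fitted in sample and cross-fitted machine learning at the same time. It also gives the exact variance when the working models are wrong.

## 1 Introduction

Health records often consist of a small complete sample, a labeled sample lacking a block of covariates, and a large unlabeled sample. Li, Yang, Wei and Liu [1] fit a binary regression to the first sample and correct it with each of the other two in turn. This gives their single projection (SiP) and double projection (DoP) estimators. Their main result is Theorem 3, on DoP, and their Theorem 2 is its counterpart for SiP.

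If the correction functions were known, both results would follow from the central limit theorem. The difficulty is that these functions are estimated, at no specified rate, from the observations on which they are evaluated. One must show that the error this causes is $o_P(n^{-1/2})$. The appendix of [1] appeals to a uniform law of large numbers, which gives only $o_P(1)$.

### 1.1 Literature Review

Corrections of this type go back to Robins, Rotnitzky and Zhao [2] and Chen and Chen [3]. The closest later work is [4], which extends the method to shifted populations and uses cross-fitting in its theory.

There are two usual ways to control an estimated correction.

- *Cross-fitting.* One conditions on the training folds and computes a variance; see [5, 6, 7] and [8, Lemma 3]. This does not by itself cover [1], where the regression coefficient, and possibly the imputation parameter, is fitted on the whole complete sample. The usual Taylor argument for such parameters needs a rate.
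- *Empirical processes.* One bounds bracketing numbers, applies a Donsker theorem proved by chaining, and substitutes the random parameter [9, Example 19.7, Theorem 19.5, Lemma 19.24]. Donsker conditions are also used for the related estimators of [10].

The simplest complete proof we know how to assemble from the literature combines these two arguments with a Z-estimation theorem.

### 1.2 Main Contribution

We replace both arguments by Lemma 1 and prove that lemma in full. Beyond calculus, the whole proof uses only the law of large numbers, the central limit theorem, elementary facts about expectations and convergence, and Hoeffding's lemma [11]:

$$|\xi|\le a\quad\Longrightarrow\quad \mathbb E e^{\xi-\mathbb E\xi}\le e^{a^2/2}.$$

The ingredients have classical origins. Averaging a gradient over paths is the usual proof of Morrey's inequality, and Talagrand [12] and Bednorz [13] bound stochastic processes by Sobolev inequalities of this kind. The concavity argument in Appendix A is standard [14]. The fold decomposition is that of [6, 8], and identity (8) is the familiar control variate identity; compare [10, (25)]. Our contribution is the short form of the inequality and the reduction of the theorem to it.

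The statement in [1] needs care in two places. First, its numbered conditions omit assumptions that its proofs use, so we state these as Conditions 2 and 3. Second, its variance formula presumes that the projections have mean zero, as exact projections do. We recover that formula and give the extra term that appears otherwise. Section 6 shows that the theorem is false if these points are ignored.

## 2 Preliminaries

### 2.1 Data Structure

Let $Z=(X,Y)$, where $Y\in\{0,1\}$ and $X=(X_o,X_m)\in\mathbb R^p$, and put $W=(X_o,Y)$. Independent copies $Z_i$ form three groups.

| Group | Observed | Size | Sample average |
|---|---|---|---|
| $\mathcal{LC}$ (labeled, complete) | $Z_i$ | $n$ | $\mathbb P_0$ |
| $\mathcal{LM}$ (labeled, $X_m$ missing) | $W_i$ | $N_1$ | $\mathbb P_1$ |
| $\mathcal{UC}$ (unlabeled, complete) | $X_i$ | $N_2$ | $\mathbb P_2$ |

For $j=1,2$, set

$$\rho_j=\frac{N_j}{n},\qquad \lambda_j=\frac{\rho_j}{1+\rho_j},\qquad \Delta_j=\lambda_j(\mathbb P_j-\mathbb P_0).$$

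Thus $\Delta_j$ is the average over $\mathcal{LC}$ pooled with group $j$, minus the average over $\mathcal{LC}$.

All three sizes tend to infinity and each $\lambda_j$ converges in $[0,1]$. In population quantities, $\lambda_j$ denotes the limit. This allows fixed ratios as well as $N_2\gg n$.

### 2.2 Problem Setup

For a link $g:\mathbb R\to(0,1)$, let $\Phi_\gamma(z)=x\{y-g(\gamma^\top x)\}$. The target $\bar\gamma$ solves $\mathbb E\Phi_{\bar\gamma}=0$. The regression model need not be correct. Fix $h\in\mathbb R^p$ and write

$$H=\mathbb E[XX^\top\dot g(\bar\gamma^\top X)],\qquad S=H^{-1}\Phi_{\bar\gamma},\qquad s=h^\top S.$$

For a conditional law $Q$ of $X_m$ given $W$, and a function $\varphi$ of $W$, define

$$I(\gamma,Q;w)=\int\Phi_\gamma(x_o,x_m,y)\,Q(dx_m\mid w),$$

$$T_\gamma\varphi(x)=g(\gamma^\top x)\,\varphi(x_o,1)+\{1-g(\gamma^\top x)\}\,\varphi(x_o,0).$$

## 3 Estimation Procedure

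The three steps are those of [1]. Both least squares fits use $\mathcal{LC}$ and have no intercept.

### 3.1 Step 1: LC-only Estimation

Let $\tilde\gamma$ solve $\mathbb P_0\Phi_\gamma=0$. Put $\tilde H=\mathbb P_0[XX^\top\dot g(\tilde\gamma^\top X)]$ and $\tilde s=h^\top\tilde H^{-1}\Phi_{\tilde\gamma}$.

### 3.2 Step 2: SiP Estimation

Given a fitted imputation law $\tilde Q$, put $\tilde\varphi_1=\tilde H^{-1}I(\tilde\gamma,\tilde Q;\cdot)$. Let $\tilde\alpha_1$ be the least squares coefficient of $\tilde s$ on $\tilde\varphi_1$, and set

$$h^\top\tilde\gamma_1=h^\top\tilde\gamma+\tilde\alpha_1^\top\Delta_1\tilde\varphi_1.$$

### 3.3 Step 3: DoP Estimation

Put $\tilde\varphi_2=T_{\tilde\gamma}\tilde\varphi_1$. Let $\tilde\alpha_2$ be the least squares coefficient of $\tilde s-\lambda_1\tilde\alpha_1^\top\tilde\varphi_1$ on $\tilde\varphi_2$, and set

$$h^\top\tilde\gamma_2=h^\top\tilde\gamma_1+\tilde\alpha_2^\top\Delta_2\tilde\varphi_2.$$

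These formulas are linear in $h$, so they define vectors $\tilde\gamma_1$ and $\tilde\gamma_2$.

### 3.4 Imputation and Cross-fitting

Split $\mathcal{LC}$, independently of the data, into a fixed number $K\ge1$ of folds $C_k$, and let $\pi_k=|C_k|/n$. For each $k$, let $Q_{k,\eta}$ be a family of conditional laws indexed by a parameter $\eta$ of fixed dimension. The family may be learned from $\mathcal{LC}\setminus C_k$. The estimate $\tilde\eta$ may depend on all the data.

Units in $C_k$ use $\tilde Q=Q_{k,\tilde\eta}$. Units in $\mathcal{LM}$ and $\mathcal{UC}$ use $\tilde Q=\sum_k\pi_kQ_{k,\tilde\eta}$. This notation includes two cases.

- **(a) Parametric imputation, fitted in sample.** Take $K=1$ and a fixed family. The average of several parametric fits, as in [1, Section 3.4], is included by stacking their parameters in $\eta$.
- **(b) Machine learning imputation, evaluated out of fold.** Take $K\ge2$ and omit $\eta$.

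## 4 Asymptotic Property

**Condition 1.** *$X$ has compact support, $g$ is monotone and continuously differentiable, and $H$ is positive definite.*

**Condition 2.** *There are a fixed $\bar\eta$ and a fixed conditional law $\bar Q$ such that:*

*(A) In a neighborhood of $(\bar\gamma,\bar\eta)$, the map $(\gamma,\eta)\mapsto I(\gamma,Q_{k,\eta};w)$ is continuously differentiable, and it and its derivative are bounded. The neighborhood and the bound do not depend on $n$, $k$, $w$ or the training data.*

*(B) $\tilde\eta\xrightarrow{p}\bar\eta$. Also $I(\bar\gamma,Q_{k,\bar\eta};X_o,y)\xrightarrow{p}I(\bar\gamma,\bar Q;X_o,y)$ for each $k$ and $y=0,1$, where $X_o$ is a fresh draw.*

Put $\bar\varphi_1=H^{-1}I(\bar\gamma,\bar Q;\cdot)$ and $\bar\varphi_2=T_{\bar\gamma}\bar\varphi_1$. Condition 2 makes both bounded almost surely.

**Condition 3.** *The matrices $\mathbb E[\bar\varphi_j\bar\varphi_j^\top]$, $j=1,2$, are invertible.*

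**Remark.** Condition 1 is part of the setup and Conditions 1–2 of [1]. We do not need the density and separation assumptions made there. Condition 2 is a precise form of the smoothness, boundedness and consistency used in Appendices A and C–E of [1]. Condition 3 is needed to define the population coefficients, and is used in Lemmas 5–6 of [1]. No rate is assumed, and $\bar Q$ may be wrong.

In case (a), Condition 2(B) asks only that $\tilde\eta$ converge. Condition 2(A) holds whenever the integral and its derivative are jointly continuous in $(\gamma,\eta,w)$, as they are for Gaussian linear imputation with the logistic link. In case (b), suppose the fitted laws are supported in a fixed compact set. Then 2(A) is automatic, and 2(B) follows from weak convergence of those laws in probability.

Let $f_1=\bar\alpha_1^\top\bar\varphi_1$ be the $L^2$ projection of $s$ on the span of the coordinates of $\bar\varphi_1$. Let $f_2=\bar\alpha_2^\top\bar\varphi_2$ be the corresponding projection of $s-\lambda_1f_1$ on $\bar\varphi_2$. Write $\mu_j=\mathbb Ef_j$.

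**Theorem 1.** *Under Condition 1, $\tilde\gamma$ exists and is unique with probability tending to one. Moreover $\tilde H\xrightarrow{p}H$ and*

$$\sqrt n(\tilde\gamma-\bar\gamma)=\sqrt n\,\mathbb P_0S+o_P(1).$$

The weights that $\sqrt n\Delta_j$ gives to the observations sum to zero, and their squares sum to $\lambda_j\le1$. The next lemma uses only these two properties.

**Lemma 1.** *Let $B\subset\mathbb R^d$ be the closed ball of radius $r$ about $\bar\theta$. Let $\psi(\theta,z)$ be real, bounded, measurable, and continuously differentiable in $\theta$, with $|\nabla_\theta\psi|\le L$ on $B$. Let $Z_i$ be i.i.d., and let finitely many constants $a_i$ satisfy $\sum a_i=0$ and $\sum a_i^2\le1$. Then*

$$\mathbb E\sup_{\theta\in B}\Big|\sum_i a_i\psi(\theta,Z_i)\Big|\le\{\mathbb E\psi(\bar\theta,Z)^2\}^{1/2}+8dLr.$$

The first term controls what is learned out of fold. The second controls what is fitted in sample. The bound has no factor growing with $n$, which is why consistency is enough.

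**Lemma 2.** *Under Conditions 1–3, for $j=1,2$,*

$$\sqrt n\,\Delta_j(\tilde\varphi_j-\bar\varphi_j)\xrightarrow{p}0,\qquad \mathbb P_0|\tilde\varphi_j-\bar\varphi_j|^2\xrightarrow{p}0,\qquad \tilde\alpha_j\xrightarrow{p}\bar\alpha_j.$$

**Theorem 2 (Theorems 2 and 3 of [1]).** *Under Conditions 1–3,*

$$\sqrt n\,h^\top(\tilde\gamma_1-\bar\gamma)=\sqrt n(\mathbb P_0s+\Delta_1f_1)+o_P(1),\tag{1}$$

$$\sqrt n\,h^\top(\tilde\gamma_2-\bar\gamma)=\sqrt n(\mathbb P_0s+\Delta_1f_1+\Delta_2f_2)+o_P(1).\tag{2}$$

*These converge in distribution to $N(0,V_1)$ and $N(0,V_2)$, where*

$$V_1=\mathbb E(s-f_1)^2+(1-\lambda_1)\mathbb Ef_1^2-\lambda_1\mu_1^2,\tag{3}$$

$$V_2=\mathbb E(s-\lambda_1f_1-f_2)^2+\lambda_1(1-\lambda_1)\mathbb Ef_1^2+(1-\lambda_2)\mathbb Ef_2^2-\kappa,\tag{4}$$

*and $\kappa=(\lambda_1\mu_1+\lambda_2\mu_2)^2+\sum_j\lambda_j(1-\lambda_j)\mu_j^2\ge0$.*

The population projections defined in [1] are $\mathbb E[S\mid W]$ and $\mathbb E[\mathbb E[S\mid W]\mid X]$. For these, $\mu_1=\mu_2=\kappa=0$. Since $1-\lambda_j=1/(1+\rho_j)$ and $\lambda_1(1-\lambda_1)=\rho_1/(1+\rho_1)^2$, formulas (1)–(4) are then exactly those of [1]. As $h$ is arbitrary, the Cramér–Wold device also gives asymptotic normality of each vector $\sqrt n(\tilde\gamma_j-\bar\gamma)$.

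All four statements are proved in the Appendix.

## 5 Efficiency of Asymptotic Variance

The LC-only variance is $V_0=\mathbb Es^2$. Identity (8) in Appendix B turns (3) and (4) into

$$V_1=V_0-\lambda_1\mathbb Ef_1^2-\lambda_1\mu_1^2,\qquad V_2=V_0-\lambda_1\mathbb Ef_1^2-\lambda_2\mathbb Ef_2^2-\kappa.$$

Hence $V_1\le V_0$ and $V_2\le V_0$, whether or not the working models are correct. Subtracting gives

$$V_1-V_2=\lambda_2\big(\mathbb Ef_2^2+\mu_2^2+2\lambda_1\mu_1\mu_2\big).\tag{5}$$

The full ordering $V_2\le V_1\le V_0$ holds if either working model is correct.

- If $\bar Q$ is correct, then $\bar\varphi_1=\mathbb E[S\mid W]$. Thus $\bar\alpha_1=h$ and $\mu_1=0$, and (5) is nonnegative.
- If the regression model is correct, then $\mathbb E[s-\lambda_1f_1\mid X]=-\lambda_1\bar\alpha_1^\top\bar\varphi_2$. Thus $\bar\alpha_2=-\lambda_1\bar\alpha_1$ and $\mu_2=-\lambda_1\mu_1$, and (5) equals $\lambda_2\operatorname{Var}f_2$.

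When both models are wrong, (5) remains exact, but we make no claim about its sign.

## 6 Example

This example explains the two qualifications in Section 1.2. It is not used in the proofs.

Let $g$ be logistic and $0<\lambda_j<1$. Let $X_o$ and $X_m$ be independent scalars with smooth, compactly supported densities, with $\mathbb EX_o=0$ and $X_m\in[1,2]$. Take $P(Y=1\mid X)=g(X_m)$ and $h=(0,1)^\top$. Then $H$ is diagonal.

Let $Q^*$ be the true imputation law and $Q^\circ$ the marginal law of $X_m$. Denote the resulting functions $\bar\varphi_j$ by $\varphi_j^*$ and $\varphi_j^\circ$. Each has the form $(X_ou,v)^\top$, with $u,v$ functions of $(X_m,Y)$. For $j=1$, both $u$ and $v$ are positive at $Y=1$ and negative at $Y=0$. For $j=2$, both are therefore strictly increasing in $X_m$. So the matrices in Condition 3 are diagonal and invertible. We have $\mathbb E\varphi_j^*=0$, whereas

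$$b:=h^\top\mathbb E\varphi_1^\circ=h^\top\mathbb E\varphi_2^\circ=-\operatorname{Cov}\{X_m,g(X_m)\}/H_{22}<0.$$

**The term $\kappa$ can be positive.** Impute from $Q^\circ$. The function $s$ is orthogonal to the first coordinate of $\varphi_1^\circ$, and

$$\mathbb E[s\,h^\top\varphi_1^\circ]=\mathbb E[X_m]\,\mathbb E[X_m\dot g(X_m)]/H_{22}^2>0.$$

So $f_1$ is a positive multiple of $h^\top\varphi_1^\circ$. Hence $\mu_1\ne0$ and $\kappa>0$.

**Consistency alone is not enough in sample.** We use an overfitting construction of a familiar kind; compare [5] and [15, Appendix C.2]. Consider a learner that returns $(1-n^{-1/4})Q^*+n^{-1/4}Q^\circ$ when $x_o$ occurs in its training set, and $Q^*$ otherwise. It is uniformly consistent in total variation.

Average its $K\ge2$ fits, each omitting one fold, and use the average on every unit. This is the literal reading of the pseudocode in [1]. Almost surely, $Q^\circ$ receives weight $\epsilon_n=n^{-1/4}(K-1)/K$ on $\mathcal{LC}$ and weight zero elsewhere. Applying Lemma 2 separately to the fixed laws $Q^*$ and $Q^\circ$ gives

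$$\Delta_j\tilde\varphi_j=-\lambda_j\epsilon_n\{\mathbb E\varphi_j^\circ+o_P(1)\}+O_P(n^{-1/2}).$$

The perturbation vanishes uniformly, so $\tilde\alpha_1\xrightarrow{p}h$ and $\tilde\alpha_2\xrightarrow{p}-\lambda_1h$, as for $Q^*$. Therefore

$$h^\top(\tilde\gamma_2-\bar\gamma)/\epsilon_n\xrightarrow{p}-\lambda_1(1-\lambda_2)b\ne0,$$

and DoP is not root-$n$ consistent. An unrestricted learner must be evaluated out of fold on $\mathcal{LC}$, as in case (b).

## 7 Discussion

The integrals $I$ may be computed by Monte Carlo, as in [1]. Suppose each uses $m_n\to\infty$ draws with uniformly bounded second moments, independently across units given the data. The resulting errors $e_i$ in $\tilde\varphi_j$ are conditionally independent and centered, with variances uniformly $O_P(1/m_n)$. Then $\sqrt n\Delta_je$ and $\mathbb P_0|e|^2$ are $o_P(1)$, so Lemma 2 and Theorem 2 still hold.

## References

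[1] Li Y, Yang X, Wei Y, Liu M. A double projection approach for safe and efficient semi-supervised data-fusion. Manuscript, February 2023.

[2] Robins JM, Rotnitzky A, Zhao LP. Estimation of regression coefficients when some regressors are not always observed. J Amer Statist Assoc. 1994;89:846–866.

[3] Chen YH, Chen H. A unified approach to regression analysis under double-sampling designs. J R Stat Soc B. 2000;62:449–460.

[4] Li Y, Wang R, Wei Y, Liu M. Adaptive and efficient learning with blockwise missing and semi-supervised data. arXiv:2405.18722.

[5] Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey W, Robins J. Double/debiased machine learning for treatment and structural parameters. Econom J. 2018;21:C1–C68.

[6] Zrnic T, Candès EJ. Cross-prediction-powered inference. arXiv:2309.16598.

[7] Zhao S, Candès E. Imputation-powered inference. arXiv:2509.13778.

[8] Chernozhukov V, Li J, Ni A, Hortaçsu A, Zhang B. Design-based inference with AI predictions. arXiv:2611.39336.

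[9] van der Vaart AW. Asymptotic Statistics. Cambridge University Press; 1998.

[10] Xu Z, Witten D, Shojaie A. A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

[11] Hoeffding W. Probability inequalities for sums of bounded random variables. J Amer Statist Assoc. 1963;58:13–30.

[12] Talagrand M. Sample boundedness of stochastic processes under increment conditions. Ann Probab. 1990;18:1–49.

[13] Bednorz W. On a Sobolev type inequality and its applications. Studia Math. 2006;176:113–137.

[14] Fahrmeir L, Kaufmann H. Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. Ann Statist. 1985;13:342–368.

[15] Escanciano JC, Gazzei G. Debiasing functionals of conditional distributions. arXiv:2610.38529.

# Appendix

## A Asymptotic Property of the LC-only Estimator

**Proof of Theorem 1.** The derivative of $\gamma\mapsto\mathbb P_0\Phi_\gamma$ is $-H_n(\gamma)$, where $H_n(\gamma)=\mathbb P_0[XX^\top\dot g(\gamma^\top X)]$. Condition 1 forces $\dot g\ge0$, so $\mathbb P_0\Phi_\gamma$ is the gradient of a concave function $\ell_n$.

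Let $B_n$ be the closed ball of radius $n^{-1/4}$ about $\bar\gamma$. The law of large numbers and the uniform continuity of $\dot g$ on bounded sets give $\sup_{B_n}\|H_n-H\|\xrightarrow{p}0$. Hence, uniformly in $|v|\le n^{-1/4}$,

$$\mathbb P_0\Phi_{\bar\gamma+v}=\mathbb P_0\Phi_{\bar\gamma}-\{H+o_P(1)\}v.\tag{6}$$

Since $\mathbb P_0\Phi_{\bar\gamma}=O_P(n^{-1/2})$, with probability tending to one $v^\top\mathbb P_0\Phi_{\bar\gamma+v}<0$ for all $|v|=n^{-1/4}$, and $\ell_n$ is strictly concave on $B_n$. The maximizer of $\ell_n$ over $B_n$ is then interior, so it is a root. By concavity it is the only root. Taking $v=\tilde\gamma-\bar\gamma$ in (6) gives the expansion, and $\tilde H=H_n(\tilde\gamma)\xrightarrow{p}H$. ∎

## B Asymptotic Property of SiP and DoP Estimation

**Proof of Theorem 2.** The vector $\sqrt n\Delta_j\bar\varphi_j$ has mean zero and bounded variance. Lemma 2 therefore gives

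$$\sqrt n\,\tilde\alpha_j^\top\Delta_j\tilde\varphi_j=\sqrt n\,\Delta_jf_j+o_P(1).$$

With Theorem 1, this proves (1) and (2).

Because $\mathbb Es=0$,

$$\mathbb P_0s+\Delta_1f_1+\Delta_2f_2=(\mathbb P_0-\mathbb E)(s-\lambda_1f_1-\lambda_2f_2)+\sum_j\lambda_j(\mathbb P_j-\mathbb E)f_j.$$

The three averages are independent, and $n\lambda_j^2/N_j=\lambda_j(1-\lambda_j)$. By the central limit theorem, (2) has a centered normal limit. Writing each of the three variances as a second moment minus a squared mean, the limiting variance is

$$\mathbb E(s-\lambda_1f_1-\lambda_2f_2)^2+\sum_j\lambda_j(1-\lambda_j)\mathbb Ef_j^2-\kappa.\tag{7}$$

If $f$ is an orthogonal projection of $R$, then $\mathbb E[Rf]=\mathbb Ef^2$. Expanding the squares gives

$$\mathbb E(R-\lambda f)^2+\lambda(1-\lambda)\mathbb Ef^2=\mathbb ER^2-\lambda\mathbb Ef^2=\mathbb E(R-f)^2+(1-\lambda)\mathbb Ef^2.\tag{8}$$

With $(R,f,\lambda)=(s-\lambda_1f_1,f_2,\lambda_2)$, this turns (7) into (4). For SiP, replace $f_2$ by zero in the argument leading to (7). Then (8) with $(R,f,\lambda)=(s,f_1,\lambda_1)$ gives (3). ∎

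## C Lemmas

**Proof of Lemma 1.** By translation and scaling, take $\bar\theta=0$ and $L=1$. Put $F(\theta)=\sum a_i\psi(\theta,Z_i)$. Since $\sum a_i=0$, both $F$ and $\nabla F$ have mean zero at each point. In particular $\mathbb EF(0)^2\le\mathbb E\psi(0,Z)^2$, which accounts for the first term.

Fix the data. Let $U$ be uniform on $B$, and put $M=\mathbb E_Ue^{|\nabla F(U)|}$. Join $0$ to $\theta\in B$ by the path

$$c_t=t\theta+t(1-t)U,\qquad 0\le t\le1.$$

The path stays in $B$, because $t+t(1-t)\le1$, and its speed is at most $2r$. For $0<t<1$, the point $c_t$ is uniform on a ball that fills the fraction $\{t(1-t)\}^d$ of $B$. By Jensen's inequality,

$$\mathbb E_U|\nabla F(c_t)|\le\log\mathbb E_Ue^{|\nabla F(c_t)|}\le\log M-d\log\{t(1-t)\}.$$

Integrate along the path and use $-\int_0^1\log\{t(1-t)\}\,dt=2$. This gives

$$|F(\theta)-F(0)|\le2r(\log M+2d)\qquad\text{for every }\theta\in B.\tag{9}$$

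Now average over the data. For fixed $u\in B$ and $\sigma\in\{\pm1\}^d$, the sum $\sigma^\top\nabla F(u)$ has mean zero and independent terms bounded by $|a_i|\sqrt d$. Since $|v|\le\max_\sigma\sigma^\top v$, Hoeffding's lemma gives

$$\mathbb Ee^{|\nabla F(u)|}\le\sum_\sigma\mathbb Ee^{\sigma^\top\nabla F(u)}\le2^de^{d/2}\le e^{2d}.$$

Thus $\mathbb E\log M\le\log\mathbb EM\le2d$, and the right side of (9) has expectation at most $8dr$. ∎

**Proof of Lemma 2.** Let $\theta=(A,\gamma,\eta)\in\mathbb R^d$, where $A$ is a $p\times p$ matrix. By Theorem 1 and Condition 2(B),

$$\tilde\theta=(\tilde H^{-1},\tilde\gamma,\tilde\eta)\xrightarrow{p}\bar\theta=(H^{-1},\bar\gamma,\bar\eta).$$

Put $\varphi_{1k}(\theta,\cdot)=A\,I(\gamma,Q_{k,\eta};\cdot)$ and $\varphi_{2k}(\theta,\cdot)=T_\gamma\varphi_{1k}(\theta,\cdot)$. Fix $j$ and one coordinate, and let $\psi_k(\theta,z)$ be that coordinate of $\varphi_{jk}-\bar\varphi_j$.

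By Conditions 1 and 2(A), on a fixed ball about $\bar\theta$ the function $\psi_k$ is continuously differentiable, and $|\psi_k|$ and $|\nabla_\theta\psi_k|$ are bounded by a constant $L$. By Condition 2(B) and bounded convergence,

$$\delta_n^2:=\max_k\mathbb E\psi_k(\bar\theta,Z)^2\to0,$$

where the expectation is over the training data and a fresh $Z$.

*First claim.* The chosen coordinate of $\sqrt n\Delta_j(\tilde\varphi_j-\bar\varphi_j)$ equals $\sum_kF_k(\tilde\theta)$, where

$$F_k(\theta)=\sqrt n\,\lambda_j\Big\{\pi_k\mathbb P_j\psi_k(\theta,\cdot)-\frac1n\sum_{i\in C_k}\psi_k(\theta,Z_i)\Big\}.$$

The weights in $F_k$ sum to zero, and their squares sum to $\lambda_j^2(\pi_k^2n/N_j+\pi_k)\le\lambda_j\le1$. Given the learned family $Q_{k,\cdot}$, the function $\psi_k$ is fixed and the observations in $F_k$ are i.i.d. Apply Lemma 1 conditionally, take expectations, and use Markov's inequality. For $\varepsilon>0$ and small $r>0$,

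$$P\{|F_k(\tilde\theta)|>\varepsilon\}\le P\{|\tilde\theta-\bar\theta|>r\}+\frac{\delta_n+8dLr}{\varepsilon}.$$

Let $n\to\infty$ and then $r\to0$.

*Second claim.* With probability tending to one, for all $k$ and $i\in C_k$,

$$|\psi_k(\tilde\theta,Z_i)|\le|\psi_k(\bar\theta,Z_i)|+L|\tilde\theta-\bar\theta|.$$

The first term on the right has second moment at most $\delta_n^2$, and the second is $o_P(1)$. Squaring and averaging over $\mathcal{LC}$ proves the claim.

*Third claim.* By Theorem 1 and compact support, $\tilde s\to s$ uniformly in probability. The second claim, the Cauchy–Schwarz inequality and the law of large numbers now show that all empirical second moments of $(\tilde s,\tilde\varphi_1,\tilde\varphi_2)$ converge to those of $(s,\bar\varphi_1,\bar\varphi_2)$. The least squares coefficients are functions of these moments and $\lambda_1$, and Condition 3 makes these functions continuous at the limit. Hence $\tilde\alpha_j\xrightarrow{p}\bar\alpha_j$. ∎
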